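# Total Variation of the Switching Feedforward and Optimal-Order Tracking for Time-Varying Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the effect of switching in Time-Varying Resource Allocation (TVRA) with Local Feasibility Constraints (LFCs). The ideal feedforward signal, which is the velocity of the optimal trajectory, can jump whenever a constraint changes status, and this may happen infinitely often in finite time. We consider smooth strongly convex costs, uniformly regular LFCs, and $l$ global affine equality or convex inequality constraints. If the averaged dual function has quadratic growth with modulus $\varepsilon$, we prove that the feedforward of every agent has total variation $O(\varepsilon^{-(l+1)})$ per unit time, independently of the number $N$ of agents and the number of switches. The exponent is sharp for every $l$. For single-resource quadratic dispatch with capacity ranges bounded away from zero, no growth condition is needed, and the worst-case variation averaged over the agents is $\Theta(\log N)$. Under the growth condition, a distributed algorithm with sampling period $\tau$ satisfies the LFCs at all times and, after a short transient, has integrated tracking error $O(\tau^2)$. No deterministic algorithm with finite or continuous messages of fixed size attains a higher order uniformly in $N$.

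## I. Introduction

In TVRA, a network of agents shares limited resources while costs, demands, and limits drift [1], [2]. Feedback alone lags behind the optimum, so accurate algorithms add a feedforward term that predicts its motion. Hard limits make this prediction difficult. When one agent saturates, the others must take over its share, and their optimal velocities change abruptly. These changes can drive further agents across their limits. The question is whether the accumulated effect stays bounded in a large network.

### A. Related works

Prediction-correction methods attain tracking errors of order two or higher in the sampling period for smooth unconstrained or equality-constrained problems [3], [4]. Extrapolation-based predictors are studied in [5]. With inequalities, Euler–Newton continuation retains high order at the sampling instants by solving linearized variational inequalities in all variables [6], which is a centralized operation. Distributed continuous-time designs use barriers [7] or proximal dynamics [8].

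The closest work is that of Xu, Gong, Ding, and Parisio [1], who combine projection with a feedforward law that switches with the active LFCs. Their fixed-time statement requires consecutive switches to be separated by the settling time, and their global statement requires finitely many switches. They observe in simulations that switching has little effect, and leave nonlinear global inequalities for future work.

Counting switches cannot explain this observation. Smooth data allow infinitely many (Section IV.A). Finite bounds, such as those for piecewise affine systems [9], depend on the system, and solution paths of quadratic programs can have exponentially many pieces [10]. Sensitivity analysis gives piecewise smoothness [11] and bounds on the optimal speed [12]. Piecewise smoothness yields a finite variation for a fixed problem, but through an estimate that grows with the number of pieces, which can be exponential in $N$.

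Our tools come from the theory of differences of convex functions [13], [14], which includes qualitative implicit function theorems. Lemma 3 builds on Zajíček's description of the points where a convex function has a large subdifferential [15] and on Toland's duality [16].

### B. Contributions

We measure switching by the total variation of the optimal velocity. Under local regularity and dual quadratic growth, Theorem 1 bounds this variation independently of $N$. It needs no dwell time or strict complementarity, and it allows nonlinear global inequalities. Theorem 2 shows that its dependence on the growth modulus is exact. Theorem 3 removes the growth condition for single-resource quadratic dispatch with capacity ranges bounded below, at the unavoidable price of a factor $\log N$ in the average over agents. Theorem 4 turns Theorem 1 into a distributed algorithm of second order in the integrated error, and Theorem 5 proves that this order is optimal for large networks. The variation bounds concern the optimal trajectory; we do not analyze the particular closed loop of [1].

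Section II collects the preliminaries, Section III proves the main results, and Section IV discusses two cases. Section V concludes, and Section VI contains two deferred proofs.

## II. Preliminaries

### A. Notations and Graph Theory

The Euclidean norm is $\|\cdot\|$, and $\mathcal P_X$ is the projection onto $X$. We write $s_+=\max\{s,0\}$. For a Lipschitz function $u$ on an interval, $\operatorname{Var}(\dot u)$ is the total mass of its distributional second derivative in the interior. It includes the magnitudes of all jumps of $\dot u$.

The $N$ agents communicate over a connected undirected graph. A *$q$-averaging matrix* is a nonnegative doubly stochastic matrix $W$ with $\sum_j|W_{ij}-1/N|\le q$ for every $i$. For any $q>0$, one is implemented by sufficiently many rounds of Metropolis averaging. An upward and a downward pass on a spanning tree implement one with $q=0$.

### B. Differences of Convex Functions

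**Definition 1.** For a real function $\varphi$ on a convex set $Z$, let
$$[\varphi]=\inf\{\operatorname{Lip}G+\operatorname{Lip}H:\ \varphi=G-H,\ G,H\text{ convex on }Z\}.$$
For a vector function, $[\varphi]$ is the maximum over its components.

This is a seminorm, and for scalar functions it dominates the Lipschitz constant. The next lemma is a quantitative form of facts from [13], [14].

**Lemma 1.** For scalar functions $\varphi,\varphi_a$, the following hold.

1. $[\min_a\varphi_a]\le2\sum_a[\varphi_a]$ for a finite family, and likewise for the maximum.
2. If $\psi$ takes values in the convex domain $Z'\subset\mathbb R^k$ of $\varphi$, then $[\varphi\circ\psi]\le3k[\varphi][\psi]$.
3. On an interval, $\operatorname{Var}(\dot\varphi)\le2[\varphi]$.
4. Suppose $\varphi$ is continuous on a bounded $Z$ and equals, at each point, one of $m$ given $C^2$ functions whose first and second derivatives are bounded by $B$. Then $[\varphi]$ is bounded in terms of $m$, $B$, and $\operatorname{diam}Z$.

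*Proof.* See Appendix A. ∎

We also use Schwarz's criterion. A continuous function on an interval is convex if, at each interior point, its symmetric second differences are nonnegative along some sequence of steps tending to zero.

## III. Main Results

We first bound the variation of the feedforward with and without a growth condition, and then turn to tracking. Throughout, $t\in[0,T]$ with $T\ge1$.

### A. Variation of the Feedforward with a Price Margin

Consider
$$
\begin{aligned}
x^\star(t)=\arg\min\ &\sum_{i=1}^Nf_i(x_i,t)\\
\text{s.t. }&\sum_{i=1}^Nh_i(x_i,t)\in\{0\}^{l_0}\times(-\infty,0]^{l-l_0},\\
&x_i\in X_i(t)=\{x\in\mathbb R^n:g_{i,m}(x,t)\le0,\ m=1,\dots,M\}.
\end{aligned}\tag{1}
$$
The problem in [1] has $l_0=l$ and $h_i=A_ix_i-b_i(t)$.

**Assumption 1.** There are constants $L,D\ge1$ such that, for all $i$ and $t$:

(a) $X_i(t)\subset\{\|x\|\le D\}$. The functions $f_i,g_{i,m},h_i$ are $C^3$, and they and their derivatives up to order three are bounded by $L$ on $\{\|x\|\le D+1\}\times[-1,T+1]$.

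(b) In the variable $x$, $f_i$ is $1/L$-strongly convex, $g_{i,m}$ and the components of $h_i$ are convex, and the first $l_0$ components of $h_i$ are affine.

(c) $X_i(t)$ has a Slater point. Every normal vector to $X_i(t)$ is a nonnegative combination of linearly independent active gradients whose matrix has smallest singular value at least $1/L$.

The last requirement holds under uniform linear independence of the active local gradients. By Carathéodory's theorem, it also holds for moving polyhedra whose normals belong to a fixed finite set, including arbitrarily narrow boxes. Slater's condition alone does not even give Lipschitz solutions [17].

Fix a compact box $\Lambda\subset\mathbb R^{l_0}\times[0,\infty)^{l-l_0}$ of prices. For $\lambda\in\Lambda$, define
$$
\chi_i(\lambda,t)=\arg\min_{x\in X_i(t)}\{f_i(x,t)+\lambda^\top h_i(x,t)\},\qquad r_i(\lambda,t)=h_i(\chi_i(\lambda,t),t).
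$$
We call $\chi_i$ the *response* of agent $i$. Let $d(\lambda,t)$ be the average of these $N$ minimum values. It is concave in $\lambda$, with gradient $\bar r=\frac1N\sum_ir_i$.

**Assumption 2.** There is a *price margin* $\varepsilon\in(0,1]$ such that, for each $t$, the global constraints have a Lagrange multiplier $\lambda^\star(t)\in\Lambda$ with
$$d(\lambda^\star(t),t)-d(\lambda,t)\ge\tfrac\varepsilon2\|\lambda-\lambda^\star(t)\|^2\quad\forall\lambda\in\Lambda.$$

Thus $x_i^\star(t)=\chi_i(\lambda^\star(t),t)$. Write $r_i^\star(t)=r_i(\lambda^\star(t),t)$. The symbol $C$ denotes constants depending only on $l,n,M,L,D,\Lambda$.

**Remark 1.** Where it exists, $-\nabla_\lambda^2d$ is the average of the sensitivities $\rho_i=-\partial_\lambda r_i$. For an unconstrained agent with affine coupling, $\rho_i=A_i(\nabla_x^2f_i)^{-1}A_i^\top$, the matrix averaged in [1]. If the average is at least $\varepsilon_0I$ within distance $r$ of $\lambda^\star(t)$, with $\varepsilon_0\le1$, concavity gives Assumption 2 with $\varepsilon=\varepsilon_0\min\{1,r/\operatorname{diam}\Lambda\}$. In ordinary dispatch, it suffices that a fixed fraction of the agents is unsaturated at each such price.

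**Lemma 2.** Under Assumption 1, $[\chi_i]+[r_i]\le C$ on $\Lambda\times J$ for every unit interval $J\subset[0,T]$.

*Proof.* See Appendix B. ∎

The bound in Lemma 2 survives averaging over any number of agents. The next lemma transfers it to the price.

**Lemma 3.** Let $E:\Lambda\times J\to\mathbb R$ satisfy $[E]<B$. Suppose that, for some $0<\eta\le B$ and some map $\lambda^\star:J\to\Lambda$,
$$E(\lambda^\star(t),t)=0,\qquad E(\lambda,t)\ge\eta\|\lambda-\lambda^\star(t)\|_1.$$
Then $[\lambda^\star]\le8\cdot7^l(B/\eta)^{l+1}$.

*Proof.* Write $E=G-H$ with $G,H$ convex and $B$-Lipschitz. Let $\Gamma=\eta\mathbb Z^l\cap[-3B,3B]^l$, which has at most $(7B/\eta)^l$ points. Fix a coordinate $j$. For $c\in\Gamma$, define
$$
\begin{aligned}
U_c(t)&=\min_{\lambda\in\Lambda}\{2G(\lambda,t)-c^\top\lambda+\eta\lambda_j\},\\
V_c(t)&=\min_{\lambda\in\Lambda}\{G(\lambda,t)+H(\lambda,t)-c^\top\lambda\}.
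\end{aligned}
$$
These are partial minima of jointly convex functions, so they are convex. They are also $2B$-Lipschitz. We claim that
$$\eta\lambda_j^\star(t)=\min_{c\in\Gamma}\{U_c(t)-V_c(t)\}.\tag{2}$$

Fix $t$ and omit it. If $\lambda'$ attains $U_c$, testing $V_c$ at $\lambda'$ gives
$$U_c-V_c\ge E(\lambda')+\eta\lambda'_j\ge\eta\lambda_j^\star.$$

For the converse, take a subgradient $p$ of $H$ at $\lambda^\star$ with $\|p\|\le B$. It exists because $H$ has a convex $B$-Lipschitz extension to $\mathbb R^l$. Since $G+H=2H+E$,
$$(G+H)(\lambda)-(G+H)(\lambda^\star)\ge2p^\top(\lambda-\lambda^\star)+\eta\|\lambda-\lambda^\star\|_1.$$
Choose $c\in\Gamma$ with $\|c-2p\|_\infty\le\eta$. Then $\lambda^\star$ attains $V_c$. Testing $U_c$ at $\lambda^\star$ gives $U_c-V_c\le\eta\lambda_j^\star$, which proves (2).

Lemma 1(1) now gives $\eta[\lambda_j^\star]\le8B|\Gamma|$. ∎

**Theorem 1.** Consider problem (1) under Assumptions 1 and 2. Each signal $u\in\{\lambda^\star,x_i^\star,r_i^\star:1\le i\le N\}$ satisfies, on $[0,T]$,
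$$\operatorname{Lip}u\le C\varepsilon^{-1},\qquad\operatorname{Var}(\dot u)\le CT\varepsilon^{-(l+1)}.\tag{3}$$
The constant $C$ is independent of $N$.

*Proof.* By Lemma 2, the maps $r_i(\cdot,t)$ have a common Lipschitz constant $\beta$ with $1\le\beta\le C$. Define
$$\mathcal T(\lambda,t)=\mathcal P_\Lambda\big(\lambda+\bar r(\lambda,t)/\beta\big),\qquad\kappa=\varepsilon/(4\beta).$$
For $\lambda^+=\mathcal T(\lambda,t)$, the standard projected-gradient inequality is
$$d(\lambda^\star,t)-d(\lambda^+,t)\le\tfrac\beta2\big(\|\lambda-\lambda^\star\|^2-\|\lambda^+-\lambda^\star\|^2\big).$$
Combining it with Assumption 2, as in [18], yields
$$\|\mathcal T(\lambda,t)-\lambda^\star\|\le(1+\varepsilon/\beta)^{-1/2}\|\lambda-\lambda^\star\|\le(1-\kappa)\|\lambda-\lambda^\star\|.\tag{4}$$
Hence $E(\lambda,t)=\|\lambda-\mathcal T(\lambda,t)\|_1$ vanishes at $\lambda^\star(t)$ and is at least $\eta\|\lambda-\lambda^\star(t)\|_1$, where $\eta=\kappa/\sqrt l$.

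Let $J$ be a unit interval. On $\Lambda\times J$, Lemma 2 gives
$$[\bar r]\le\frac1N\sum_i[r_i]\le C.$$
The projection onto a box and the absolute value are composed of maxima and minima, so $[E]\le C$ by Lemma 1(1). Lemma 3 gives $[\lambda^\star]\le C\varepsilon^{-(l+1)}$ on $J$. Lemmas 1(2) and 2 give the same bound for $x_i^\star$ and $r_i^\star$. Cover $(0,T)$ by the interiors of at most $2T$ unit intervals and apply Lemma 1(3) to obtain the variation bound.

Finally, $\eta\|\lambda^\star(s)-\lambda^\star(t)\|\le E(\lambda^\star(s),t)\le C|t-s|$. This and Lemma 2 give the Lipschitz bounds. ∎

**Remark 2.** The signals $\dot x_i^\star$ and $\dot\lambda^\star$ are what a switching feedforward law is meant to reproduce. By (3), each has at most $CT\varepsilon^{-(l+1)}/\delta$ jumps larger than $\delta$. Delaying either one by $\delta$ causes an integrated error of at most $CT\varepsilon^{-(l+1)}\delta$, however closely the switches follow each other.

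Our lower bounds use *elementary agents* $(a,\theta,X)$. Such an agent has a scalar decision in a fixed interval $X$ and the fixed cost $(x+\theta)^2/2$. Its coupling function is $h_i=b(t)/N-ax$, with $a\in\mathbb R^l$ and $l_0=l$. Its response is $\mathcal P_X(a^\top\lambda-\theta)$, and the price solves $S(\lambda)=b(t)$, where $S=\sum_ia_i\chi_i$ is the total supply.

**Theorem 2.** For every $l$, there are $L,D,\Lambda$ and $c_l>0$ with the following property. For arbitrarily small $\varepsilon$, there is a problem with elementary agents and a demand linear in time that satisfies Assumptions 1 and 2 on $[0,1]$ and has
$$\operatorname{Var}(\dot\lambda^\star)\ge c_l\varepsilon^{-(l+1)},\qquad\max_i\operatorname{Var}(\dot x_i^\star)\ge c_l\varepsilon^{-(l+1)}.$$

*Proof.* Let $k\ge96$ be even. Put $\delta_j=k^{-j}$ and $w_j(s)=\operatorname{dist}(s,2\delta_j\mathbb Z)$. Let $P$ be the $l\times l$ tridiagonal matrix with diagonal entries $1/4$ and adjacent entries $1/16$. The eigenvalues of $Q=P^{-1}$ lie in $[8/3,8]$. With $e_j$ the unit vectors, use three groups of agents.

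- For each column $a$ of $(Q-I)^{1/2}$, take one agent $(a,0,[-D,D])$.
- For each $j$ and each of the $k$ rising segments of $w_j$ in $[-\delta_{j-1},\delta_{j-1}]$, take two agents $(e_j,\theta,[-\delta_j/2,\delta_j/2])$, where $\theta$ is the midpoint of the segment.
- For each $j$, take $k$ agents $(e_j,1,[0,D])$ and $k$ agents $(e_j,-1,[-D,0])$.

Then $N=l(4k+1)$. Set $b(t)=ktQe_1$.

First ignore the bounds $\pm D$. The supply is strongly monotone with modulus at least one, so the price exists and is unique. Each group contributes nonnegatively to $\lambda^\top S(\lambda)$, and the third contributes at least $k\|\lambda\|_\infty(\|\lambda\|_\infty-1)$. Since $\|b(t)\|\le8k$, the price lies in $\Lambda=\{\|\lambda\|_\infty\le1+8\sqrt l\}$. Choose $D$, depending only on $l$, so that the bounds $\pm D$ are inactive on $\Lambda$. Both assumptions then hold, with $L$ independent of $k$ and $\varepsilon=1/N$.

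On the box $|\lambda_j|\le\delta_{j-1}$, the second group supplies $\lambda_j+w_j(\lambda_j)$ of resource $j$, and the third supplies nothing. Writing $\sigma=kt$ and $u_j=w_j(\lambda_j)$, the price equation there is $Q\lambda+u=\sigma Qe_1$, or
$$\lambda_j+\tfrac1{16}(u_{j-1}+4u_j+u_{j+1})=\sigma\mathbf 1_{\{j=1\}},\qquad u_0=u_{l+1}=0.\tag{5}$$
This equation has a unique solution in $\mathbb R^l$, piecewise affine in $\sigma$. Since $0\le u_j\le\delta_j$, that solution lies in the box for $\sigma\in[0,1]$ and is therefore the price.

On an affine piece, put $s_j=|\lambda_j'|=|u_j'|$ and $s_{l+1}=0$, with primes denoting $d/d\sigma$. For $j\ge2$, (5) gives
$$12s_j\le s_{j-1}+s_{j+1},\qquad s_{j-1}\le20s_j+s_{j+1}.$$
Backward induction gives $s_j\le s_{j-1}\le21s_j$. The first equation gives $16\le21s_1$. Hence $|u_l'|\ge21^{-l}$.

Call an interval a *$j$-sweep* if $u_j$ takes the values $0$ and $\delta_j$ at its endpoints, in either order, and call $[0,1]$ the $0$-sweep. By (5), $\lambda_j$ changes by at least $(k/16-1)\delta_j$ across a $(j-1)$-sweep. That interval therefore contains at least $k/16-3\ge k/32$ nonoverlapping $j$-sweeps. There are thus at least $(k/32)^l$ nonoverlapping $l$-sweeps.

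On an interval containing two of them, $u_l'$ takes both signs. Consequently $\operatorname{Var}(u_l')\ge ck^l$, with $c>0$ depending only on $l$. Since $u=Q(\sigma e_1-\lambda)$ and $\sigma=kt$, we obtain $\operatorname{Var}(\dot\lambda^\star)\ge ck^{l+1}/8$. The decisions of the first group form the vector $(Q-I)^{1/2}\lambda^\star$, which gives the second bound. ∎

### B. Variation of the Feedforward without a Price Margin

If all agents saturate together, Assumption 2 can fail and the price can jump. The allocation can nevertheless be controlled in the standard dispatch problem
$$\min\sum_{i=1}^N\frac{(x_i-y_i(t))^2}{2a_i(t)}\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=b(t),\quad\underline x_i(t)\le x_i\le\overline x_i(t).\tag{6}$$

**Assumption 3.** Problem (6) is feasible for all $t$. The scalar functions $a_i,y_i,\underline x_i,\overline x_i$ have $C^2$ norms at most $L$, with $a_i\ge1/L$ and $\overline x_i-\underline x_i\ge1/L$. On every unit interval, $[b]\le LN$.

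**Theorem 3.** Under Assumption 3, the solution of (6) satisfies
$$\frac1N\sum_{i=1}^N\operatorname{Var}(\dot x_i^\star)\le CT\log(2N),$$
where $C$ depends only on $L$. The order $\log N$ is attained.

*Proof.* We repeatedly use the following observation on an interval of length at most one. If $\sup|u|+[u]\le CN$, and finitely many functions $\theta_\alpha,\gamma_\alpha$ have $C^2$ norms at most $A$ and $AN$, respectively, then
$$\big[\max_\alpha(\theta_\alpha u+\gamma_\alpha)\big]\le CAN.\tag{7}$$
Indeed, all these functions are $CAN$-Lipschitz, and their second derivatives are bounded below by the same measure $-CA(|\ddot u|+N\,dt)$. Adding one convex $CAN$-Lipschitz function makes all of them, and hence their maximum, convex. The same estimate holds for minima.

*Step 1: Localization.* The response is $\chi_i=\mathcal P_{[\underline x_i,\overline x_i]}(y_i+a_i\lambda)$. Its thresholds
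$$p_i=(\underline x_i-y_i)/a_i,\qquad\bar p_i=(\overline x_i-y_i)/a_i$$
have bounded $C^2$ norms and satisfy $\bar p_i-p_i\ge L^{-2}$. A price $\lambda(t)$ can be chosen in a fixed interval containing all thresholds. Divide that interval at points $\alpha_0<\dots<\alpha_r$ with spacing at most $L^{-2}/3$ and $r\le C$. Cover $(0,T)$ by at most $CT$ overlapping windows of a fixed length, on which each threshold moves by at most $L^{-2}/4$. We have
$$\chi_i(\lambda,t)=\sum_{j=1}^r\chi_i(\mathcal P_{[\alpha_{j-1},\alpha_j]}\lambda,t)-\sum_{j=1}^{r-1}\chi_i(\alpha_j,t),$$
and $[\chi_i(\alpha_j,\cdot)]\le C$. It suffices to treat one window and one clipped price $\hat\lambda=\mathcal P_{[\alpha_{j-1},\alpha_j]}\lambda$.

Let $\mathcal I$ contain the agents with $\bar p_i>\alpha_j$ throughout the window. The remaining agents, forming $\mathcal U$, have $p_i<\alpha_{j-1}$ throughout. The responses to $\hat\lambda$ are
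$$\underline x_i+a_i(\hat\lambda-p_i)_+\quad(i\in\mathcal I),\qquad\overline x_i-a_i(\bar p_i-\hat\lambda)_+\quad(i\in\mathcal U).$$
Their sum is $b$ clipped between the total supplies at $\alpha_{j-1}$ and $\alpha_j$. Define
$$G(s)=\sum_{i\in\mathcal I}a_i(s-p_i)_+,\qquad H(s)=\sum_{i\in\mathcal U}a_i(\bar p_i-s)_+.$$
By Lemma 1(1), $\hat b=G(\hat\lambda)-H(\hat\lambda)$ satisfies $\sup|\hat b|+[\hat b]\le CN$.

*Step 2: Separating the two groups.* Since $G$ is nondecreasing and $H$ is nonincreasing,
$$v:=G(\hat\lambda)=\min_s\max\{G(s),H(s)+\hat b\}.$$
For index sets, write $A_I=\sum_{i\in I}a_i$, $B_I=\sum_{i\in I}a_ip_i$, and $\bar B_U=\sum_{i\in U}a_i\bar p_i$. Then $G(s)=\max_{I\subset\mathcal I}(A_Is-B_I)$ and $H(s)=\max_{U\subset\mathcal U}(\bar B_U-A_Us)$.

The minimum of an upper envelope of lines is the greatest height among its horizontal lines and the crossings of a rising with a falling line. Thus $v$ is the maximum of $0$, $\hat b$, and
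$$\frac{A_I(\bar B_U+\hat b)-A_UB_I}{A_I+A_U},\qquad I,U\ne\emptyset.$$
The ratios $A_I/(A_I+A_U)$ have bounded $C^2$ norms, so (7) gives $[v]\le CN$. The same holds for $H(\hat\lambda)=v-\hat b$. By symmetry, it remains to treat $\mathcal I$, which we may assume nonempty.

*Step 3: Dyadic decomposition.* At each time, sort the thresholds $p_i$, $i\in\mathcal I$, in increasing order. For $k\ge0$ with $2^{k+1}-1\le|\mathcal I|$, let $\omega_k$ be the average of those of ranks $2^k,\dots,2^{k+1}-1$. Set $\omega_{k+1}=+\infty$ for the last such $k$. Define
$$\pi_k=\min_{I\subset\mathcal I,\ |I|\ge2^k}\frac{v+B_I}{A_I},\qquad u_k=\mathcal P_{[\omega_k,\omega_{k+1}]}\hat\lambda.$$
For $s\ge\omega_k$, the maximum defining $G(s)$ is attained by a set with at least $2^k$ elements. Hence $\pi_k=\hat\lambda$ if $\hat\lambda\ge\omega_k$, and $\pi_k\le\omega_k$ otherwise. Therefore $u_k=\mathcal P_{[\omega_k,\omega_{k+1}]}\pi_k$.

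The function $2^k\omega_k$ is a difference of two minima of sums of thresholds. Estimate (7) and Lemma 1(1) give
$$[\omega_k]+[\pi_k]+[u_k]\le CN2^{-k}.\tag{8}$$
Moreover,
$$(\hat\lambda-p_i)_+=\sum_k\big((u_k-p_i)_+-(\omega_k-p_i)_+\big).\tag{9}$$

If $[\varphi]<\infty$, the negative part of $(\varphi_+)''$ is at most the restriction of $|\varphi''|$ to $\{\varphi>0\}$; compare [19]. To see this, add to $\varphi_+$ a convex function having that restriction as its second derivative. The sum is locally convex where $\varphi>0$, and has nonnegative second differences where $\varphi_+=0$. Schwarz's criterion applies. It follows that $\operatorname{Var}((\varphi_+)')$ is at most $2|\varphi''|(\{\varphi>0\})$ plus the absolute endpoint slopes of $\varphi_+$.

Apply this to $\varphi=u-p_i$, with $u\in\{u_k,\omega_k\}$. At any time fewer than $2^{k+2}$ indices satisfy $p_i<u$. Summing over $i$, including the endpoint slopes, and using (8), we get
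$$\sum_{i\in\mathcal I}\operatorname{Var}\big(((u-p_i)_+)'\big)\le C(2^k[u]+N)\le CN.$$
There are at most $\log_2(2N)$ values of $k$ in (9). Multiplying the bounded functions $(\hat\lambda-p_i)_+$ by $a_i$ changes the estimate by a constant factor and an additive $CN$. This proves the upper bound.

For sharpness, take $a_i=1$, $y_i=-i/N^2$, limits $[0,1]$, and $b=Nt/2$ on $[0,1]$. When agent $i\ge2$ leaves its lower limit, its velocity jumps from $0$ to $N/(2i)$. The average variation is therefore at least $\frac12\sum_{i=2}^N1/i$. ∎

### C. Feedback-Feedforward Algorithm of Optimal Order

We return to problem (1), with $\beta$ and $\kappa$ as in the proof of Theorem 1. Fix a $(\kappa/22)$-averaging matrix $W$, and let $K=\lceil5/\kappa\rceil$. The sampling instants are $t_k=k\tau$, where $0<\tau\le1/2$. Agent $i$ stores a price $\lambda_i\in\Lambda$ and an estimator state $\zeta_i\in\mathbb R^l$. The algorithm combines dynamic average consensus [20] with extrapolation [5].

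One *feedback step* with the data of time $t_k$ is
$$
\begin{aligned}
\mu_i&=\sum_jW_{ij}\lambda_j,&\Delta_i&=\sum_jW_{ij}\big(\zeta_j+r_j(\mu_j,t_k)\big),\\
\lambda_i^+&=\mathcal P_\Lambda(\mu_i+\Delta_i/\beta),&\zeta_i^+&=\Delta_i-r_i(\mu_i,t_k).
\end{aligned}\tag{10}
$$
During $[t_k,t_{k+1}]$, the agents compute $(\lambda^k,\zeta^k)$ by $K$ such steps, starting from the *feedforward prediction*
$$\lambda_i=\mathcal P_\Lambda(2\lambda_i^{k-1}-\lambda_i^{k-2}),\qquad\zeta_i=2\zeta_i^{k-1}-\zeta_i^{k-2}.\tag{11}$$
For $t\in[t_{k+1},t_{k+2})$, agent $i$ applies
$$x_i(t)=\chi_i\Big(\mathcal P_\Lambda\big(\lambda_i^k+\tfrac{t-t_k}{\tau}(\lambda_i^k-\lambda_i^{k-1})\big),t\Big).\tag{12}$$
Initially, $\lambda_i^{-1}=\lambda_i^{-2}\in\Lambda$ is arbitrary and $\zeta_i^{-1}=\zeta_i^{-2}=0$. Each agent solves only its own local problem, and no switch has to be detected.

**Theorem 4.** Consider problem (1) under Assumptions 1 and 2, and the algorithm (10)–(12). Then $x_i(t)\in X_i(t)$ at all times. With $T_\tau=\tau(1+\lceil\log_2(1/\tau)\rceil)$, every agent satisfies
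$$\sup_{T_\tau\le t\le T}\|x_i-x_i^\star\|\le C\varepsilon^{-1}\tau,\qquad\int_{T_\tau}^T\|x_i-x_i^\star\|\,dt\le CT\varepsilon^{-(l+1)}\tau^2.$$
The same bounds hold for the violation of the global constraints divided by $N$.

*Proof.* Local feasibility follows from (12). Both (10) and (11) preserve $\sum_i\zeta_i=0$. Put $\bar r^\star=\frac1N\sum_jr_j^\star$ and $\zeta_i^\star=\bar r^\star-r_i^\star$.

Consider one feedback step. Define vectors $e,s\in\mathbb R^N$ by
$$e_i=\|\lambda_i-\lambda^\star\|,\qquad s_i=\|\zeta_i-\zeta_i^\star\|/\beta.$$
Let $\bar W=\mathbf1\mathbf1^\top/N$, let $R$ be the entrywise absolute value of $W-\bar W$, and let $\bar\lambda$ be the mean price. The mean of the vectors $y_j=\zeta_j+r_j(\mu_j)$ is $\bar y=\frac1N\sum_jr_j(\mu_j)$. We have $\|\mu_i-\lambda^\star\|\le(We)_i$ and $\|y_j-\bar r^\star\|\le\beta(s+We)_j$. Since the rows of $W-\bar W$ sum to zero,
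$$
\|\mu_i-\bar\lambda\|\le(Re)_i,\qquad
\|\Delta_i-\bar y\|\le\beta\big(R(s+We)\big)_i,\qquad
\|\bar y-\bar r(\bar\lambda)\|\le\beta(\bar WRe)_i.
$$
Compare $\lambda_i^+$ with $\mathcal T(\bar\lambda,t_k)$ and use (4). Also use $\zeta_i^+-\zeta_i^\star=(\Delta_i-\bar y)+(\bar y-\bar r^\star)-(r_i(\mu_i)-r_i^\star)$. Entrywise,
$$
\begin{aligned}
e^+&\le\big((1-\kappa)\bar W+R+\bar WR+RW\big)e+Rs,\\
s^+&\le(RW+\bar W+W)e+Rs.
\end{aligned}
$$
Thus $z=(e,s/8)$ satisfies $z^+\le\mathcal Mz$ for a fixed nonnegative matrix $\mathcal M$. With $q=\kappa/22$, its row sums are at most
$$\max\{1-\kappa+11q,\ 1/4+9q/8\}\le1-\kappa/2.$$
Therefore $\|\mathcal M^K\|_\infty\le1/8$.

Let $z^k$ be the error vector of $(\lambda^k,\zeta^k)$ relative to the optimum at $t_k$. By (11), for $k\ge2$,
$$z^k\le\mathcal M^K(2z^{k-1}+z^{k-2}+\xi^k).\tag{13}$$
Here $\xi^k$ lists the norms of the second differences of $\lambda^\star$ and $\zeta_i^\star/(8\beta)$ at $t_{k-2},t_{k-1},t_k$. For any signal $u$, such differences sum to at most $\tau\operatorname{Var}(\dot u)$. Theorem 1 gives
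$$\|\xi^k\|_\infty\le C\tau/\varepsilon,\qquad\Big\|\sum_k\xi^k\Big\|_\infty\le CT\varepsilon^{-(l+1)}\tau.$$

Since $z^0,z^1$ are bounded by $C$, induction in (13) yields $\|z^k\|_\infty\le C(2^{-k}+\tau/\varepsilon)$. Put $k_0=\lceil\log_2(1/\tau)\rceil$ and $Z=\sum_{k\ge k_0-1,\ t_k\le T}z^k$. Summing (13) before taking norms gives
$$\|Z\|_\infty\le\tfrac38\|Z\|_\infty+CT\varepsilon^{-(l+1)}\tau.\tag{14}$$

For $t\in[t_{k+1},t_{k+2})$, the price used in (12) differs from $\lambda^\star(t)$ by at most
$$3e_i^k+2e_i^{k-1}+2\tau\operatorname*{ess\,osc}_{[t_{k-1},t]}\dot\lambda^\star.$$
The oscillation is at most $C/\varepsilon$, and also at most the variation of $\dot\lambda^\star$ on that interval. Since $\chi_i$ is $C$-Lipschitz, the first estimate gives the uniform bound. The second, summed over $k\ge k_0$ together with (14), gives the integral bound. The last assertion follows because each $h_i$ is $C$-Lipschitz. ∎

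On a spanning tree of bounded degree, each agent receives $m=O(1/\tau)$ real numbers per unit time, for fixed $l$ and $\varepsilon$. These numbers depend continuously on the cost coefficients, and the integrated error is $O(m^{-2})$ uniformly in $N$. This order cannot be improved, even for fixed quadratic costs and a known demand ramp.

**Theorem 5.** For each integer $m\ge1$, there is a family of single-resource problems with $16m$ elementary agents and a common affine demand, satisfying Assumptions 1 and 2 on $[0,1]$ with absolute constants. The problems differ only in the parameters $\theta_i$ of agents other than agent 1. Suppose that the trajectory of agent 1 is determined by either $m$ bits, or $m$ real numbers depending continuously on these parameters. Then, for some problem in the family,
$$\int_{1/2}^1|x_1-x_1^\star|\,dt\ge\frac1{5000\,m^2}.$$

*Proof.* Put $k=8m$. Take $k$ agents $(1,0,[-3,3])$, including agent 1. For $c\in[-1,1]^k$, add the agents
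$$\Big(1,\ \frac{j-1}k+\frac{1+c_j}{4k},\ \big[0,\tfrac1{2k}\big]\Big),\qquad j=1,\dots,k.$$
Let $b(t)=(k+\frac12)(2t-1)$ and $\Lambda=[-2,2]$. Assumption 2 holds with $\varepsilon=1/2$, and $x_1^\star$ equals the price $\lambda_c$.

Each supply $S_c$ maps $[0,1]$ increasingly onto $[0,k+\frac12]$, and changing $c_j$ affects it only on $[(j-1)/k,j/k]$. Two such functions enclose the same area as their inverses, so
$$\int_{1/2}^1|\lambda_c-\lambda_{c'}|\,dt=\frac1{2k+1}\int_0^1|S_c-S_{c'}|\,d\lambda=\frac{\|c-c'\|_1}{8k^2(2k+1)}.\tag{15}$$
We find $c,c'$ with identical messages and $\|c-c'\|_1\ge k/2$.

For bits, the Gilbert–Varshamov bound provides at least $e^{k/8}>2^m$ sign vectors with pairwise Hamming distance at least $k/4$. Two of them have the same message.

For real messages, we use the antipodal argument of [21]. Let $p$ range over the unit sphere of the polynomials of degree at most $m$. At least $k-m$ of the values $p(1),\dots,p(k)$ are nonzero. By compactness, for a large $A$ the vector $c_j(p)=\mathcal P_{[-1,1]}(Ap(j))$ has at least $k-m$ entries equal to $\pm1$, for every $p$. By the Borsuk–Ulam theorem, some $c(p)$ and $c(-p)=-c(p)$ have the same message. Their distance is at least $2(k-m)\ge k/2$.

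In either case, agent 1 follows the same trajectory in two problems. By (15), one of its errors is at least $1/(32k(2k+1))\ge1/(5000m^2)$. ∎

## IV. Case Studies

This section gives two analytical illustrations of the results.

### A. An Example with Accumulating Switches

Take two elementary agents $(1,0,[0,2])$ and $(1,0,[-2,2])$ on $[0,2]$, with the $C^\infty$ demand
$$b(t)=e^{-1/(t-1)^2}\sin\frac1{t-1},\qquad b(1)=0.$$
Then $x_1^\star=b_+/2$, so the lower limit of agent 1 changes status infinitely often near $t=1$. The optimal trajectory has neither a dwell time nor a finite switching sequence. Nevertheless, Assumptions 1 and 2 hold with $\Lambda=[-1,1]$ and $\varepsilon=1/2$. Theorems 1 and 4 apply across the accumulation point.

### B. Power System Application

In the frequency response service considered in [1], assets with quadratic costs and power limits deliver a quantity prescribed by the frequency deviation $w(t)$. Rescaling by the efficiency factors gives problem (6). With the usual dead band and saturation, $b/N$ is a continuous piecewise affine function of $w$.

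Suppose the request is feasible, the contracted quantity is $O(N)$, the assets satisfy the bounds of Assumption 3, and $[w]$ is bounded on unit intervals. Lemma 1(2) then verifies the condition on $b$. By Theorem 3, the optimal ramp rate of an average asset has total variation $O(\log N)$ per unit time. This includes passages through gaps in the merit order, where every asset is at a limit and the price jumps.

## V. Conclusions

Under local regularity and a price margin $\varepsilon$, the optimal velocity in TVRA has total variation at most of order $\varepsilon^{-(l+1)}$ per unit time, regardless of the numbers of agents and switches, and this order is attained. The estimate replaces dwell-time hypotheses and gives distributed tracking with the optimal second-order integrated error. For single-resource quadratic dispatch with capacity ranges bounded below, the margin can be removed at a sharp logarithmic cost in the average variation. Whether a comparable margin-free estimate holds for several resources remains open.

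## VI. Appendix

### A. Proof of Lemma 1

For (1), write $\varphi_a=G_a-H_a$ and use
$$\min_a\varphi_a=\sum_aG_a-\max_a\Big(H_a+\sum_{b\ne a}G_b\Big).$$

For (2), write $\psi_j=G_j-H_j$, and put $S=\sum_j(G_j+H_j)$ and $\sigma=\sum_j(\operatorname{Lip}G_j+\operatorname{Lip}H_j)$. For points $z,z'$ with midpoint $\bar z$,
$$\Big\|\frac{\psi(z)+\psi(z')}2-\psi(\bar z)\Big\|\le\frac{S(z)+S(z')}2-S(\bar z).$$
If $G$ is convex and $B$-Lipschitz, it follows that $G\circ\psi+BS$ is midpoint convex, hence convex. Thus $[G\circ\psi]\le3B\sigma$. Apply this to both convex parts of $\varphi$.

Statement (3) holds because the derivative of a convex $B$-Lipschitz function is monotone with values in $[-B,B]$.

For (4), let $\varphi_1,\dots,\varphi_m$ be the given functions. Along any sequence converging to $z$, some subsequence uses a single $\varphi_a$, and continuity gives $\varphi_a(z)=\varphi(z)$. The Dini derivatives of $\varphi$ in unit directions are therefore bounded by $B$, so $\varphi$ is $B$-Lipschitz. Fix $z_0\in Z$ and set
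$$S(z)=\sum_{a<b}|\varphi_a(z)-\varphi_b(z)|+Bm^2\|z-z_0\|^2.$$
Write $\delta_v^2u=u(z+v)-2u(z)+u(z-v)$. Each absolute value has $\delta_v^2\ge-2B\|v\|^2$, so $S$ is convex.

At an interior point $z$ of a segment, choose steps $v\to0$ along the segment and fixed indices $a,b$ such that $\varphi(z+v)=\varphi_a(z+v)$ and $\varphi(z-v)=\varphi_b(z-v)$. Then $\varphi_a(z)=\varphi_b(z)=\varphi(z)$, and
$$|\delta_v^2\varphi|\le|\varphi_a-\varphi_b|(z+v)+B\|v\|^2\le\delta_v^2|\varphi_a-\varphi_b|+B\|v\|^2.$$
Hence $\delta_v^2(S+\varphi)\ge0$ along this sequence. Schwarz's criterion shows that $S+\varphi$ is convex, and $\varphi=(S+\varphi)-S$ is the required representation. ∎

### B. Proof of Lemma 2

Omit the index $i$ and put $z=(\lambda,t)$. Slater's condition and boundedness make $X(t)$ continuous in $t$. The minimizer is unique, so $\chi$ is continuous by the maximum theorem.

For each $z$, Assumption 1(c) provides a set $I$ of active constraints and multipliers $\nu\ge0$, with $\|\nu\|\le C$, such that $x=\chi(z)$ solves
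$$F_I(x,\nu,z):=\big(\nabla_x(f+\lambda^\top h+\nu^\top g_I),\ g_I\big)=0.$$
The Jacobian in $(x,\nu)$ has the form
$$\begin{pmatrix}Q&A^\top\\A&0\end{pmatrix},$$
where $Q$ has eigenvalues in $[1/L,C]$, and $A$ has full row rank and singular values in $[1/L,C]$. Its inverse has norm at most $C$. The first two derivatives of $F_I$ are bounded by $C$ on the unit ball around $(x,\nu,z)$.

The implicit function theorem therefore gives radii $r_1\ge2r_0>0$, depending only on the same constants as $C$, with the following property. For $\|z'-z\|<2r_0$, the map $F_I(\cdot,\cdot,z')$ has exactly one zero within distance $r_1$ of $(x,\nu)$. This zero is a function of $z'$ with $C^2$ norm at most $C$.

For each of the at most $2^M$ sets $I$, choose a maximal $r_0$-separated subset of the points $(x,\nu,z)$ arising in this way. These points lie in a set of bounded diameter and dimension, so at most $C$ are chosen in total. Multiply the $x$-part of each associated implicit function by a smooth cutoff that equals one on its $r_0$-ball and is supported in its $2r_0$-ball.

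We obtain at most $C$ globally defined maps with $C^2$ norms at most $C$. By maximality and local uniqueness, $\chi(z)$ equals one of them at every $z\in\Lambda\times J$. Lemma 1(4) gives $[\chi]\le C$. It also gives $[h]\le C$ on $\{\|x\|\le D\}\times J$, and Lemma 1(2) then yields $[r]\le C$. ∎

## References

[1] Y. Xu, T. Gong, Z. Ding, and A. Parisio, "Distributed feedback-feedforward algorithms for time-varying resource allocation," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2025.3616202; arXiv:2408.03912.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, 2020.

[3] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, 2016.

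[4] A. Simonetto, "Dual prediction–correction methods for linearly constrained time-varying convex programs," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] N. Bastianello, R. Carli, and A. Simonetto, "Extrapolation-based prediction-correction methods for time-varying convex optimization," *Signal Process.*, vol. 210, 2023.

[6] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, "An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities," *SIAM J. Control Optim.*, vol. 51, 2013.

[7] S. Sun, J. Xu, and W. Ren, "Distributed continuous-time algorithms for time-varying constrained convex optimization," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] "Distributed proximal parameterized optimization with applications to safe distributed control," arXiv:2612.15790, 2026.

[9] J. Shen, "Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems," *SIAM J. Optim.*, vol. 24, 2014.

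[10] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[11] D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program," *Math. Program.*, vol. 70, 1995.

[12] I. Subotić, A. Hauswirth, and F. Dörfler, "Quantitative sensitivity bounds for nonlinear programming and time-varying optimization," arXiv:2006.10693, 2020.

[13] P. Hartman, "On functions representable as a difference of convex functions," *Pacific J. Math.*, vol. 9, 1959.

[14] L. Veselý and L. Zajíček, "Delta-convex mappings between Banach spaces and applications," *Dissertationes Math.*, vol. 289, 1989.

[15] L. Zajíček, "On the differentiation of convex functions in finite and infinite dimensional spaces," *Czechoslovak Math. J.*, vol. 29, 1979.

[16] J. F. Toland, "Duality in nonconvex optimization," *J. Math. Anal. Appl.*, vol. 66, 1978.

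[17] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

[18] I. Necoara, Yu. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, 2019.

[19] G. Savaré, "On the regularity of the positive part of functions," *Nonlinear Anal.*, vol. 27, 1996.

[20] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[21] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
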